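# From Independent Noise to Lower-Dimensional Abstractions of Stochastic Hybrid Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether an abstraction can gain anything from noise that is independent of the noise in the concrete system. We show that such noise can lower its dimension. Consider a noise-free control-affine abstraction with $p$ bounded input channels, a strictly invariant ellipsoid, and a storage function with a linear decay rate and a bounded Hessian. We replace it by an abstraction of dimension $p$ driven by Poisson jumps, or of dimension $\max\{p,3\}$ driven by Brownian motion. The dynamic supply rate is unchanged, and the loss in the constants is arbitrarily small. Moreover, we find the least dimension of arbitrarily precise abstractions of every stable minimal linear system with $n$ states and $p$ independent bounded inputs. Here, abstractions have compact state sets, receive the same input as the system, and are certified by a simulation function. The least dimension is $n$ without noise, $\min\{n,\max\{p,3\}\}$ with Brownian noise, and $p$ with jumps. For $p<n$, the best mean-square precision of $p$-dimensional jump abstractions is of exact order $1/\hat\lambda$ in the total jump rate $\hat\lambda$.

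## 1. Introduction

An abstraction of a control system is a simpler system whose outputs stay provably close to those of the original one. For networks, abstractions can be built one subsystem at a time. Awan and Zamani [1] do this for jump-diffusions by means of stochastic storage functions with dynamic supply rates. In their framework, the abstraction has its own Brownian motion and Poisson processes, independent of those of the concrete subsystem.

It is natural to ask what this noise is good for. It carries no information about the concrete system, and its variance adds to the error bound. The construction in [1] accordingly sets the abstract diffusion term to zero and uses abstract jumps only to offset the mean of the concrete ones. Both examples there have noise-free abstractions.

In this work, we show that independent noise can take the place of state variables. Theorem 3.3 starts from any noise-free control-affine abstraction with $p$ bounded input channels, a strictly invariant ellipsoid, and a storage function with linear decay rate and bounded Hessian. It lowers the dimension to $p$ using jumps, or to $\max\{p,3\}$ using Brownian motion. The matrices in the compositionality conditions do not change.

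Theorem 5.2 shows that these dimensions are optimal for every stable minimal linear system with $p$ independent bounded inputs, unless the system itself is smaller. It also shows that, without noise, not a single state can be removed at arbitrary precision, and it determines the jump rate needed in dimension $p$. These lower bounds concern abstractions on compact state sets that receive the same input as the system and are certified by a simulation function. They allow arbitrary nonlinearities and Lipschitz constants.

Our results are about dimension. The constructed coefficients become more intricate as the precision improves, and we claim no saving in the cost of controller synthesis.

### 1.1. Related work

The constructions of continuous abstractions in [1]–[4] restrict the dynamics to a controlled invariant subspace. If there is no external input and the abstraction must respond to all internal inputs, this subspace contains the reachable one, so a controllable subsystem is not reduced at all. Finite abstractions, such as those in [5], and Markov chain approximations [6] have no continuous state. However, they need discontinuous quantizers or input-dependent jump rates. In the class of [1], the coefficients are Lipschitz, the rates are constant, and the input enters only the drift.

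For linear reduced models, the Hankel singular values bound the error from below [7]. Our bound for noise-free nonlinear abstractions is a direct adaptation of the Borsuk–Ulam argument for nonlinear widths [8].

The closest precedent for a benefit of randomness is due to Krieg, Novak, and Ullrich [9, Remark 5]. They observe that a randomly shifted grid encodes a fixed vector continuously in one real number, with a small failure probability. Our reset maps use this idea. An abstraction, however, must update its code forever, under inputs that may react to its state. One real number is then no longer enough when $p>1$.

The threshold three has analogues elsewhere. Three-dimensional diffusion energies can converge to nonlocal ones [10], and Euler's formula shows that some automata have no planar realization [11]. We use a count of the latter kind. Correcting a Lyapunov function by a small term that depends on fast variables is the perturbed test function method [12]. To our knowledge, the dimensions for stochastic abstractions and the optimal jump rate have not been determined before.

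## 2. Stochastic Hybrid Systems

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[a;b]$ for an interval of integers, $\mathsf e_1$ for the first unit vector, and $r_+=\max\{r,0\}$. The constants in $\lesssim$ and $O(\cdot)$, and those named $c_0,c_1,\dots$, depend only on the given data, and never on the precision or on the abstraction being constructed or tested.

We fix a smooth step $R:\mathbb R\to[0,1]$ with $R=0$ on $(-\infty,0]$, $R=1$ on $[1,\infty)$, $R'>0$ on $(0,1)$, and $\sqrt{R'}$ smooth.

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^l$, $l<k$, takes equal values at some point and its antipode. If the map depends continuously on a parameter in a compact set, the lexicographically least such point is a Borel function of the parameter.

### 2.2. Stochastic hybrid systems

**Definition 2.1.** A *stochastic hybrid system* $\Sigma$ is given by
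$$
\mathrm d\xi=f(\xi,\upsilon,\omega)\,\mathrm dt+\sigma(\xi)\,\mathrm dB_t+\sum_j\rho_j(\xi)\,\mathrm dP^j_t,\qquad \zeta_1=h_1(\xi),\quad \zeta_2=h_2(\xi).
$$
The maps $f,\sigma,\rho_j$ are globally Lipschitz, and $h_1,h_2$ are continuous. The Brownian motion $B$ and the finitely many Poisson processes $P^j$, of constant rates $\lambda_j$, are independent. The external input $\upsilon$ and the internal input $\omega$ are progressively measurable.

We call $\Sigma$ *Brownian* if all $\rho_j=0$, *Poisson* if $\sigma=0$, and *noise-free* if both hold.

The data of an abstraction carry hats. Its noises are independent of those of $\Sigma$, and $\hat\lambda=\sum_j\hat\lambda_j$ is its *total rate*. Its inputs are restricted to a specified admissible set. A *state set* is a closed set $\hat K\subseteq\mathbb R^{\hat n}$ that solutions starting in $\hat K$ almost surely never leave under admissible inputs.

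## 3. Stochastic Storage Function

The generator of $\hat\Sigma$ is
$$
\hat{\mathcal L}\varphi=\partial\varphi\,\hat f+\tfrac12\mathsf{Tr}(\hat\sigma\hat\sigma^T\partial^2\varphi)+\sum_j\hat\lambda_j\big(\varphi(\hat x+\hat\rho_j(\hat x))-\varphi(\hat x)\big).
$$
As in [1], an auxiliary linear system $\Sigma_\theta$ is attached to the pair $\Sigma,\hat\Sigma$:
$$
\dot\theta=A_\theta\theta+B_\theta u_\theta,\qquad z=C_\theta\theta+[D_1\ D_2]u_\theta,\qquad u_\theta=\begin{bmatrix}Ww-\hat W\hat w\\ h_2(x)-H\hat h_2(\hat x)\end{bmatrix}.
$$
By independence, the joint generator $\mathcal L$ is the sum of the generators of $\Sigma$, $\hat\Sigma$, and $\Sigma_\theta$. The next definition is [1, Definition 3.2] for second moments and a linear decay rate, imposed on a state set.

**Definition 3.1.** A $C^2$ function $V(x,\hat x,\theta)$ of polynomial growth is a *storage function* from $\hat\Sigma$ to $\Sigma$ if the following holds. For all $x,\theta,\hat u$ and all $\hat x\in\hat K$, there is an input $u$, called the *interface*, such that
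$$
\alpha(\|h_1(x)-\hat h_1(\hat x)\|^2)\le V,\qquad \mathcal LV\le-\kappa V+\psi_{\rm ext}(\|\hat u\|^2)+z^TXz+\mathsf c \tag{3.1}
$$
for all $w$ and all $\hat w$ for which $(\hat u,\hat w)$ is admissible. Here $\kappa>0$, $\mathsf c\ge0$, $\alpha\in\mathcal K_\infty$ is convex, $\psi_{\rm ext}\in\mathcal K_\infty\cup\{0\}$ is concave, and $X=X^T$ satisfies $D_2^TXD_2\preceq0$.

We start from a noise-free abstraction $\bar\Sigma$ of any dimension $\bar n$.

**Assumption 3.2.** The system $\bar\Sigma$ has output maps $\bar h_1,\bar h_2$ and dynamics
$$\dot y=F(y)+D(y)v,$$
where $F,D$ are Lipschitz and $v\in\mathbb R^p$, $p\ge1$, is a linear function of $(\hat u,\hat w)$. An input is admissible if $\|v\|\le1$. Moreover:

1. There is an ellipsoid $\mathcal E=\{y:y^TSy\le1\}$, $S\succ0$, on whose boundary $y^TS(F(y)+D(y)v)<0$ for all $\|v\|\le1$.
2. There is a storage function $V$ from $\bar\Sigma$, with state set $\mathbb R^{\bar n}$, to $\Sigma$ such that $\partial_{y,y}V$ is bounded.

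The quadratic storage functions of [1, Section 5] have bounded Hessians. We now state the first main result.

**Theorem 3.3.** *Suppose Assumption 3.2 holds, and fix $\kappa'\in(0,\kappa)$. For every $\varepsilon\in(0,1]$ there exist*

*(a) a Poisson system of dimension $p$ with total rate $\hat\lambda\lesssim1/\varepsilon$, and*

*(b) a Brownian system of dimension $\max\{p,3\}$,*

*each with the following properties.*

- *It has the admissible inputs of $\bar\Sigma$, a compact state set $\hat K$, and output maps $\bar h_i\circ\Pi$, where $\Pi$ is smooth and $\Pi(\hat K)\subseteq2\mathcal E$.*
- *It has a storage function $\hat V$ to $\Sigma$ with constants $\kappa'$ and $\mathsf c+\varepsilon$. The data $\alpha,\psi_{\rm ext},\Sigma_\theta,X,W,\hat W,H$ are those of $V$, and the interface is that of $V$ at $y=\Pi(\hat x)$.*
- *For every $y\in\mathcal E$ there is $\hat a\in\hat K$ with $\|\Pi(\hat a)-y\|\le\varepsilon$ and $\hat V(x,\hat a,\theta)\le V(x,\Pi(\hat a),\theta)+\varepsilon$ for all $x,\theta$.*

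In the rest of this section, we reduce the theorem to a statement that does not involve $\Sigma$.

Choose coordinates in which $\mathcal E$ is the unit ball. There are $\gamma_0>0$ and $r\in(1,2]$ such that $y^T(F+Dv)\le-\gamma_0$ whenever $1\le\|y\|\le r$ and $\|v\|\le1$. Decrease $r$ until $8\gamma_0\ge(\kappa+1)(r^2-1)$, and let $Y$ be the closed ball of radius $r$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $\mathcal E$ and to $0$ near $\partial Y$. Put
$$D_0=\chi D,\qquad \Phi(y)=(\|y\|^2-1)_+^4 .$$
On $Y$, for $\|v\|\le1$, we have
$$
(1-\chi)^2\lesssim\Phi,\qquad \|\partial\Phi\|^2\lesssim\Phi,\qquad \partial\Phi\,(F+D_0v)\le-(\kappa+1)\Phi. \tag{3.2}
$$
Near $\partial Y$, the matrix $D_0$ vanishes and $F$ points strictly inward. Hence there is $\varrho>0$ such that
$$
y+D_0(y)s+tF(y)\in Y\qquad\text{for } y\in Y,\ \|s\|\le2\varrho,\ 0\le t\le\varrho. \tag{3.3}
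$$

**Definition 3.4.** An *$\varepsilon$-emulator* consists of a system $\hat\Sigma$ with input $v$, a compact state set $\hat K$, and smooth maps $\Pi$ and $g$. We require that $\Pi(\hat K)$ is an $\varepsilon$-dense subset of $Y$, that $0\le g\le\varepsilon$ on $\hat K$, and that
$$
\|e\|^2+\Gamma+\hat{\mathcal L}g\le\varepsilon\qquad\text{for }\hat x\in\hat K,\ \|v\|\le1, \tag{3.4}
$$
where
$$
e=\hat{\mathcal L}\Pi-F(\Pi)-D_0(\Pi)v,\qquad \Gamma=\|\partial\Pi\,\hat\sigma\|_{\rm F}^2+\sum_j\hat\lambda_j\|\Pi(\hat x+\hat\rho_j)-\Pi(\hat x)\|^2 .
$$

Thus $e$ is the drift error of the decoded state $\Pi(\hat\xi)$, and $\Gamma$ is the rate of its quadratic variation. The corrector $g$ allows both to be large at states that are left quickly.

**Lemma 3.5.** *For $\varepsilon\le1$, an $\varepsilon$-emulator has the three properties listed in Theorem 3.3, with $O(\varepsilon)$ in place of $\varepsilon$.*

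*Proof.* Let $\gamma=(\kappa-\kappa')/2$, and abbreviate $\mathsf s=\psi_{\rm ext}(\|\hat u\|^2)+z^TXz+\mathsf c$. Since $V\ge0$ has a bounded Hessian in $y$, we have $\|\partial_yV\|^2\lesssim V$.

By Young's inequality and (3.2), replacing $D$ by $D_0$ increases $\mathcal LV$ on $Y$ by at most $\gamma V+c_1\Phi$. Put $V_1=V+c_1\Phi$. For the dynamics $\dot y=F+D_0v$, (3.2) gives
$$\mathcal LV_1\le-(\kappa-\gamma)V_1+\mathsf s .$$
On the convex set $Y$, the Hessian $\partial_{y,y}V_1$ is bounded and $\|\partial_yV_1\|^2\lesssim V_1$.

Now substitute $y=\Pi(\hat x)$. The terms of the generator that come from $\Sigma$ and $\Sigma_\theta$ do not change, and neither does $\mathsf s$. The chain rule, Taylor's formula for the jumps, and Young's inequality yield
$$
\begin{aligned}
\mathcal L\big[V_1(x,\Pi(\hat x),\theta)\big]&\le-(\kappa-\gamma)V_1+\mathsf s+\partial_yV_1\,e+O(\Gamma)\\
&\le-\kappa'V_1+\mathsf s+c_2(\|e\|^2+\Gamma).
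\end{aligned}
$$
By (3.4), the function $\hat V=V_1(x,\Pi(\hat x),\theta)+c_2g(\hat x)$ satisfies
$$\mathcal L\hat V\le-\kappa'\hat V+\mathsf s+c_2(1+\kappa')\varepsilon .$$
The first inequality in (3.1) follows from $\hat V\ge V(x,\Pi(\hat x),\theta)$. Finally, if $\Pi(\hat a)$ is within $\varepsilon$ of a point of $\mathcal E$, then $c_1\Phi(\Pi(\hat a))+c_2g(\hat a)\lesssim\varepsilon$. ∎

## 4. Construction of Abstractions

Both constructions divide the state space into cells. The cell records a quantized value of $y$, and the position inside the cell integrates the input. Noise moves the state to a new cell and also measures elapsed time. For $\|v\|>1$, we replace $v$ by its projection onto the unit ball, which makes the drifts globally Lipschitz.

### 4.1. Poisson abstractions

**Lemma 4.1.** *For all large $\lambda$, there is a Poisson $O(1/\lambda)$-emulator of dimension $p$ and total rate $\lambda$.*

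*Proof.* Put $\ell=\lambda^{-2}$ and $J=\lceil\lambda^2\rceil>\bar n$. Call $j\in[1;J]$ *good* for $y\in Y$ if every coordinate of $y$ is at distance at least $\ell/(2J)$ from $\ell(\mathbb Z+j/J)$. Each coordinate excludes at most one index. Hence all but at most $\bar n$ indices are good for $y$.

For fixed $j$, the points for which $j$ is good form finitely many pieces. These are the intersections of $Y$ with separated cubes of side less than $\ell$. Pick one point in each nonempty piece, for every $j$, and let $Q$ be the set of these points. It is $O(\ell)$-dense in $Y$.

Choose centers $o_q\in\mathbb R^p$, $q\in Q$, at mutual distances greater than $4\varrho$. The *cell* of $q$ is the closed ball of radius $\varrho$ about $o_q$. Let $\hat K$ be a closed cube containing all cells. Take a smooth function $\psi$ with values in $[0,1]$, equal to $1$ for $\|s\|\le\varrho$ and to $0$ for $\|s\|\ge2\varrho$. Define
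$$
\begin{aligned}
\Pi(\hat x)&=\sum_q\psi(\hat x-o_q)\big(q+D_0(q)(\hat x-o_q)\big),\\
N(\hat x)&=4\varrho^2+\sum_q\psi(\hat x-o_q)\big(\|\hat x-o_q\|^2-4\varrho^2\big).
\end{aligned}
$$
By (3.3), $\Pi$ takes values in $Y$, and $\Pi(o_q)=q$. We have $N=\|\hat x-o_q\|^2$ on the cell of $q$, and $\varrho^2\le N\le4\varrho^2$ off the cells.

Let $E_j$ send each piece of index $j$ to the center $o_q$ of its chosen point $q$. The pieces are separated, so $E_j$ is Lipschitz. Extending it coordinatewise and projecting onto $\hat K$ gives a Lipschitz map $E_j:Y\to\hat K$. We define $\hat\Sigma$ by
$$
\hat f=(1-N/\varrho^2)_+\,v,\qquad \hat x+\hat\rho_j(\hat x)=E_j\big(\Pi(\hat x)+F(\Pi(\hat x))/\lambda\big),\qquad\hat\lambda_j=\lambda/J .
$$
The argument of $E_j$ lies in $Y$ by (3.3). The drift vanishes off the cells, so $\hat K$ is a state set.

On the cell of $q$ we have $\partial\Pi=D_0(q)$ and $\|\Pi-q\|\lesssim\sqrt N$. Off the cells, $N\ge\varrho^2$. Therefore, everywhere,
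$$\|\partial\Pi\,\hat f-D_0(\Pi)v\|\lesssim\sqrt N,\qquad \partial N\,\hat f\le2\sqrt N .$$

A jump whose index is good for the argument of $E_j$ changes $\Pi$ by $F(\Pi)/\lambda+O(\lambda^{-2})$ and resets $N$ to zero. The other jumps have total rate at most $\bar n/\lambda$, and they change $\Pi$ and $N$ by $O(1)$. Consequently,
$$
\|e\|^2+\Gamma\le c_3(N+1/\lambda),\qquad
\hat{\mathcal L}N\le2\sqrt N-\lambda N+O(1/\lambda)\le-\tfrac\lambda2N+O(1/\lambda).
$$
The choice $g=2c_3N/\lambda$ gives (3.4) with $\varepsilon=O(1/\lambda)$. ∎

### 4.2. Brownian abstractions

Without jumps, the state must travel continuously between cells. We let it circulate through four phases, of which only the first takes appreciable time.

**Lemma 4.2.** *For all small $\delta>0$, there is a Brownian $O(\sqrt\delta)$-emulator of dimension $d=\max\{p,3\}$.*

*Proof.* By appending zeros to $v$ and zero columns to $D_0$, we may assume $p=d$. We work in coordinates $(\tau,s)\in(\mathbb R/5\mathbb Z)\times\mathbb R^{d-1}$. Put
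$$
\lambda=\delta^{-3/2},\qquad\Lambda=\delta^{-5/2},\qquad\ell=\delta^3,\qquad m(\tau)=\frac{R'(\tau)}{R'(\tau)+\delta}\quad(0\le\tau\le5).
$$
Then $\sqrt m$ is smooth, $m=0$ on $[1,5]$, and $R'\Lambda(1-m)=\lambda m$. Let $Q$ be a finite $\ell$-dense subset of $Y$.

*Phase 1: reading the input, $0\le\tau\le1$.* For $b\in\mathbb R^{d-1}$, put
$$
\phi(\tau,b)=\big[\,b-\mathsf e_1;\ \log(b_1^2+b_2^2)-R(\tau)\,\big]\in\mathbb R^d .
$$
The cell of $q\in Q$ consists of the points $(\tau,o_q+b)$ with
$$|\phi_j(\tau,b)|\le1+R(\tau)\qquad\text{for } j\in[3;d]. \tag{4.1}$$
On a cell, $\|b\|\lesssim1$ and $b_1^2+b_2^2\ge\mathrm e^{-1}$. Choose the centers $o_q$ so that the cells are at mutual distance at least one. In this phase, $\hat K$ is the union of the cells.

With $a=2(b_1v_1+b_2v_2)/(b_1^2+b_2^2)-v_d$, define
$$
\begin{aligned}
\mathrm db&=\delta^{-1}m^2[v_1;\dots;v_{d-1}]\,\mathrm dt+\sqrt{\lambda m}\,[-b_2;b_1;0;\dots;0]\,\mathrm d\hat B^1_t,\\
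\dot\tau&=\Lambda(1-m)(1+\sqrt\delta\,ma),\\
\Pi&=q+\delta D_0(q)\phi+\lambda^{-1}R(\tau)F(q).
\end{aligned}
$$
For small $\delta$ we have $|\sqrt\delta\,a|\le1/2$, and $\Pi\in Y$ by (3.3). The noise is tangent to the circles $b_1^2+b_2^2=\text{const}$, so Itô's formula gives
$$
\begin{aligned}
\mathrm d\log(b_1^2+b_2^2)&=\big(\lambda m+\delta^{-1}m^2(a+v_d)\big)\mathrm dt,\\
\mathrm dR(\tau)&=\big(\lambda m+\delta^{-1}m^2a\big)\mathrm dt .
\end{aligned}
$$
Hence $\hat{\mathcal L}\phi=\delta^{-1}m^2v$, and $\phi_3,\dots,\phi_d$ have no martingale part. These components move at speed at most $m/\delta$, whereas $R(\tau)$ grows at speed at least $\lambda m/2$. Thus (4.1) is preserved. Moreover,
$$\hat{\mathcal L}\Pi=m^2D_0(q)v+m(1+\sqrt\delta\,ma)F(q),\qquad\|\Pi-q\|\lesssim\delta,\qquad\Gamma\lesssim\lambda\delta^2 .$$
It follows that
$$\|e\|^2+\Gamma\lesssim(1-m)+\sqrt\delta. \tag{4.2}$$
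In the other phases $m=0$, so (4.2) only requires $\hat{\mathcal L}\Pi$ and $\Gamma$ to be $O(1)$.

*Phase 2: interpolation, $1\le\tau\le2$.* Let $K_1$ be the section of the cells at $\tau=1$. Consider the grid with nodes $\ell(2+4\mathbb Z)^{d-1}$, and let $Z$ be the union of the closed grid cubes that meet $K_1$. For each node $\mu\in Z$, choose $s_\mu\in K_1$ within $O(\ell)$ of $\mu$, and put $y_\mu=\Pi(1,s_\mu)$.

Let $\varsigma$ be the smooth even function that equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$, with $\varsigma'(2+t)$ proportional to $\exp(-1/(1-t^2))$ for $|t|<1$. Its translates by $4\mathbb Z$ sum to one. Define
$$
\Pi^*(s)=\sum_{\mu}y_\mu\prod_i\varsigma\big((s_i-\mu_i)/\ell\big),\qquad T_\mu=\{s:\|s-\mu\|_\infty\le\ell\}.
$$
The cubes $T_\mu$ are disjoint, and $\Pi^*=y_\mu$ on $T_\mu$. Values at the vertices of one grid cube differ by $O(\ell)$. So on $Z$ the map $\Pi^*$ takes values in $Y$ and has derivative $O(1)$, and on $K_1$ it is within $O(\ell)$ of $\Pi(1,\cdot)$.

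In this phase, $\hat K=[1,2]\times K_1$, $\dot\tau=\Lambda$, $\dot s=0$, and
$$\Pi=(1-R(\tau-1))\,\Pi(1,s)+R(\tau-1)\,\Pi^*(s).$$
Thus $\Gamma=0$ and $\|\hat{\mathcal L}\Pi\|\lesssim\Lambda\ell=\sqrt\delta$.

*Phase 3: rounding, $2\le\tau\le4$.* Let $\beta$ and $\nu$ be the $4$-periodic Lipschitz functions with
$$\beta(t)=t\ \text{ on }[-1,1],\qquad\beta(t)=2-t\ \text{ on }[1,3],\qquad\nu(t)=(1-t^2)_+\ \text{ on }[-2,2].$$
Write $\bar s=s/\ell$, $k=1-|\tau-3|$, and $\eta=\prod_i\operatorname{dist}(\bar s_i,[-1,1]+4\mathbb Z)$. Define
$$
\mathrm d\bar s_i=\Lambda k^2\beta(\bar s_i)\,\mathrm dt+\sqrt\Lambda\,k\,\nu(\bar s_i)\,\mathrm d\hat B^i_t,\qquad\dot\tau=\Lambda(1-k+k\eta),\qquad\Pi=\Pi^*(s).
$$
Both $\beta$ and $\nu$ vanish on $2+4\mathbb Z$, so $s$ stays in its grid cube. On $T_\mu$ there is no noise and the drift points to $\mu$, so $s$ never leaves $T_\mu$ after entering it. Until it enters some $T_\mu$, we have $\eta=0$ and $\dot\tau=\Lambda|\tau-3|$, so $\tau$ cannot pass $3$. We may therefore take
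$$\hat K=([2,3]\times Z)\cup\Big([3,4]\times\bigcup_\mu T_\mu\Big)$$
in this phase.

Let $\mathcal S=\sum_i\big(\beta(\bar s_i)\partial_{\bar s_i}+\frac12\nu(\bar s_i)^2\partial^2_{\bar s_i}\big)$. If $\varphi'(t)=\exp(-1/(1-t^2))$, then $t\varphi'+\frac12(1-t^2)^2\varphi''=0$. Hence $\mathcal S\Pi^*=0$. It follows that $\hat{\mathcal L}\Pi=0$, while $\Gamma\lesssim\Lambda\ell^2$.

*Phase 4: routing, $4\le\tau\le5$.* For each $\mu$, choose $q(\mu)\in Q$ within $\ell$ of $y_\mu$. Take a smooth compactly supported isotopy $\Psi_\tau$ of $\mathbb R^{d-1}$, stationary near $\tau=4$ and $\tau=5$, such that $\Psi_4$ is the identity and $\Psi_5(T_\mu)$ lies within $\ell$ of $o_{q(\mu)}+\mathsf e_1$.

Such an isotopy exists because $d-1\ge2$. Indeed, the complement of a finite set is then connected, so the points $\mu$ can be moved one at a time to distinct points near their targets. This motion carries small neighborhoods of the points close to the targets, and we precede it by shrinking each cube into such a neighborhood.

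In this phase, $\hat K$ consists of the points $(\tau,\Psi_\tau(s))$ with $s\in\bigcup_\mu T_\mu$. The state follows these curves with $\dot\tau=\Lambda$, and
$$\Pi(\tau,\Psi_\tau(s))=(1-R(\tau-4))\,\Pi^*(s)+R(\tau-4)\,\Pi(0,\Psi_5(s)).$$
The curves end in the cells of Phase 1. Since $\Pi(0,o_q+\mathsf e_1)=q$, we again have $\|\hat{\mathcal L}\Pi\|\lesssim\Lambda\ell$ and $\Gamma=0$. Thus (4.2) holds on all of $\hat K$, and $Q\subseteq\Pi(\hat K)\subseteq Y$.

*The corrector.* Put $U=\sum_i\cos(\pi\bar s_i/2)$. The $i$th term of $\mathcal SU$ is
$$-\tfrac\pi2\beta(\bar s_i)\sin(\pi\bar s_i/2)-\tfrac{\pi^2}8\nu(\bar s_i)^2\cos(\pi\bar s_i/2).$$
It is nonpositive everywhere and negative on $[-1,1]+4\mathbb Z$. So $\mathcal SU\le0$, with strict inequality where $\eta=0$.

Let $\psi(\tau)=R(\tau-2)R(4-\tau)$ and $c_4=1+\sup|\psi'U|$. The function
$$N=\psi(\tau)U+c_4(5R(\tau)-\tau),\qquad0\le\tau\le5,$$
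is $O(1)$ and is smooth across $\tau=5\equiv0$. In Phase 1, $\hat{\mathcal L}N\le-\frac12c_4\Lambda(1-m)+O(\lambda)$. In Phases 2 and 4, $\hat{\mathcal L}N=-c_4\Lambda$. In Phase 3,
$$\hat{\mathcal L}N\le\Lambda\big[\psi k^2\mathcal SU-(1-k+k\eta)\big].$$
The second term in the bracket vanishes only if $\tau=3$ and $\eta=0$, and there the first term is negative. The bracket is continuous, periodic in $\bar s$, and independent of $\delta$, so it is bounded above by a negative constant. Hence, in all phases,
$$\hat{\mathcal L}N\le-c_5\Lambda(1-m)+O(\lambda),\qquad c_5>0 .$$
Since $\lambda/\Lambda=\delta$, it follows from (4.2) that $g=c_6\Lambda^{-1}(N-\inf N)$ satisfies (3.4) with $\varepsilon=O(\sqrt\delta)$, provided $c_6$ is large enough.

*Passage to $\mathbb R^d$.* At each junction between phases, the dynamics on both sides reduce to $\dot\tau=\Lambda$, $\dot s=0$. So the coefficients are locally Lipschitz near the compact set $\hat K$. The map $\Pi$ is smooth near $\hat K$, because all derivatives of $R$ vanish at $0$ and $1$. Transport everything, using Itô's formula, by the embedding
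$$(\tau,s)\mapsto\big[\mathrm e^{s_1}\cos(2\pi\tau/5);\ \mathrm e^{s_1}\sin(2\pi\tau/5);\ s_2;\dots;s_{d-1}\big].$$
Finally, multiply the coefficients, $\Pi$, and $g$ by a smooth compactly supported cutoff equal to one near the image of $\hat K$. ∎

Theorem 3.3 follows from Lemmas 3.5, 4.1, and 4.2.

**Remark 4.3.** The compositionality conditions of [1, Theorem 4.2] involve the subsystems only through $\Sigma_\theta,X,W,\hat W,H$. They are therefore unaffected by Theorem 3.3. One must check in addition that the inputs produced by the abstract interconnection are admissible. Example 2 below does so.

## 5. A Class of Linear Systems

In this section, we show that Theorem 3.3 is sharp. Consider
$$
\Sigma:\quad\dot\xi=A\xi+D\omega,\qquad\zeta=C\xi,\qquad\xi(0)=0,\qquad\|\omega(t)\|\le1, \tag{5.1}
$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz, $D\in\mathbb R^{n\times p}$ is injective, $(A,D)$ is controllable, and $(A,C)$ is observable.

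### 5.1. Minimal dimension

**Definition 5.1.** Let $\hat\Sigma$ have a compact state set $\hat K$ and output map $\hat h$, and let it receive the same input as $\Sigma$. It is an *$\varepsilon$-abstraction* of $\Sigma$, where $\varepsilon>0$, if there are a $C^2$ function $V$, a constant $\kappa>0$, and initial states $\hat a\in\hat K$ and $\theta_0$ such that
$$
\|Cx-\hat h(\hat x)\|^2\le V(x,\hat x,\theta),\qquad\mathcal LV\le-\kappa(V-\varepsilon),\qquad V(0,\hat a,\theta_0)\le\varepsilon \tag{5.2}
$$
for all $x,\theta$, all $\hat x\in\hat K$, and all $\|w\|\le1$. The auxiliary system $\Sigma_\theta$ is arbitrary and may be absent.

Thus $V$ is a simulation function in the sense of [1, Definition 3.5], with the identity interface and $\psi_{\rm ext}=0$. A common input is the natural requirement for internal inputs, on which no interface acts. Indeed, take a storage function with $\hat W=W$, $C_\theta=0$, and $\alpha$ the identity. For $\hat w=w$, the condition $D_2^TXD_2\preceq0$ gives $z^TXz\le0$. Hence (5.2) holds for every $\varepsilon\ge\max\{\mathsf c/\kappa,V(0,\hat a,\theta_0)\}$.

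All states are bounded on bounded time intervals, so (5.2) makes $\mathrm e^{\kappa t}(V-\varepsilon)$ a supermartingale. In particular, for every admissible input,
$$\mathbb E\|\zeta(t)-\hat\zeta(t)\|^2\le\varepsilon\qquad\text{for all }t\ge0. \tag{5.3}$$

**Theorem 5.2.** *Let $\Sigma$ be as in (5.1). The least dimension in which $\Sigma$ has $\varepsilon$-abstractions for every $\varepsilon>0$ is as follows.*

| Class of abstractions | Least dimension |
|---|---|
| Noise-free | $n$ |
| Brownian | $\min\{n,\max\{p,3\}\}$ |
| Poisson | $p$ |
| Both kinds of noise allowed | $p$ |

*Suppose moreover that $p<n$. Let $\varepsilon^*(\lambda)$ be the infimum of $\varepsilon$ over Poisson $\varepsilon$-abstractions of dimension $p$ and total rate at most $\lambda$. Then*
$$1/\lambda\lesssim\varepsilon^*(\lambda)\lesssim1/\lambda\qquad\text{for all large }\lambda .$$

*Proof of the upper bounds.* Choose $M\succ0$ and $\kappa>0$ with $M\succeq C^TC$ and $A^TM+MA\preceq-\kappa M$. Let $\bar\Sigma=\Sigma$ and $V=(x-y)^TM(x-y)$. Treat the common input as an external one with the identity interface. Assumption 3.2 then holds with $\mathsf c=0$, $X=0$, $\psi_{\rm ext}=0$, and $\mathcal E$ a large sublevel set of $y^TMy$. The system $\bar\Sigma$ on $\mathcal E$ is an $\varepsilon$-abstraction of dimension $n$ for every $\varepsilon$. Theorem 3.3, applied with $\kappa'=\kappa/2$ and $y=0$, gives the other dimensions and the rate. ∎

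The lower bounds follow from the next theorem.

**Theorem 5.3.** *Let $\hat\Sigma$ be an $\varepsilon$-abstraction of (5.1) of dimension $\hat n$. With constants depending only on $(A,D,C)$:*

1. *If $\hat\Sigma$ is noise-free and $\hat n<n$, then $\varepsilon\gtrsim1$.*
2. *If $\hat n<p$, then $\varepsilon\gtrsim1$.*
3. *If $\hat\Sigma$ is Brownian, $\hat n\in\{1,2\}$, and $\hat n<n$, then $\varepsilon\gtrsim1$.*
4. *If $\hat\Sigma$ is Poisson and $\hat n=p<n$, then $\varepsilon\gtrsim1/(1+\hat\lambda)$.*

### 5.2. Proof of the lower bounds

We first show that the abstract state approximately determines the concrete one.

**Lemma 5.4.** *There are a constant $c_0$ and a continuous map $\Theta:\mathbb R^{\hat n}\to\mathbb R^n$ such that*
$$\|x-\Theta(\hat x)\|^2\le c_0\max\{V(x,\hat x,\theta),\varepsilon\}\qquad\text{for }\hat x\in\hat K. \tag{5.4}$$
*Moreover, for every admissible input and every stopping time $\tau\le T$,*
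$$\mathbb E\|\xi(\tau)-\Theta(\hat\xi(\tau))\|^2\le c_0(T+1)\varepsilon. \tag{5.5}$$

*Proof.* Let $\mathsf G=\int_0^1\mathrm e^{A^Tt}C^TC\mathrm e^{At}\mathrm dt\succ0$ and $c_0=1/\lambda_{\min}(\mathsf G)$. Let $\hat\zeta_{\hat x}$ be the abstract output from $\hat x\in\hat K$ under zero input, and put
$$\Theta(\hat x)=\mathsf G^{-1}\int_0^1\mathrm e^{A^Tt}C^T\,\mathbb E\hat\zeta_{\hat x}(t)\,\mathrm dt .$$
Solutions depend continuously in mean square on their initial states, so $\Theta$ is continuous on $\hat K$. Extend it continuously to $\mathbb R^{\hat n}$.

The formula applies the pseudoinverse of the map $x\mapsto C\mathrm e^{A\cdot}x\in L^2[0,1]$, and this pseudoinverse has norm $\sqrt{c_0}$. By Jensen's inequality,
$$\|x-\Theta(\hat x)\|^2\le c_0\int_0^1\mathbb E\|C\mathrm e^{At}x-\hat\zeta_{\hat x}(t)\|^2\mathrm dt .$$
The supermartingale property now gives (5.4). For (5.5), set the input to zero after $\tau$. By the strong Markov property, the left side of (5.5) is at most $c_0\,\mathbb E\int_\tau^{\tau+1}\|\zeta-\hat\zeta\|^2\mathrm dt$. Enlarge the interval to $[0,T+1]$ and use (5.3). ∎

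*Proof of Theorem 5.3(1).* By controllability, for some $r>0$ there are admissible inputs, linear in $x$, that steer $0$ to $x$ at time $1$ for all $\|x\|\le r$. The resulting state $\hat\xi(1)$ is continuous in $x$. By the Borsuk–Ulam theorem, it is the same for some pair $\pm x$ with $\|x\|=r$. Then (5.5) gives $r^2\le2c_0\varepsilon$. ∎

*Proof of Theorem 5.3(2).* By the Borsuk–Ulam theorem, there is a Borel field of unit vectors $w(\hat x)$ on $\hat K$ with
$$\hat f(\hat x,w(\hat x))=\hat f(\hat x,-w(\hat x)).$$
Partition $[0,1]$ by points $t_j$ with mesh $\Delta$. Let $\hat\xi^0$ be the solution under the input $\omega^0(t)=w(\hat\xi^0(t_j))$, $t\in[t_j,t_{j+1})$.

For $k\in[1;n]$, let $\omega^k(t)=\pm\omega^0(t)$, with the sign chosen to make the $k$th entry of $\mathrm e^{A(1-t)}D\omega^k(t)$ nonnegative. The inputs $\pm\omega^k$ are admissible. Denote the concrete solutions by $\pm\xi^k$ and the abstract ones by $\hat\xi^{\pm k}$. Then
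$$
\sum_k\|\xi^k(1)\|\ge\int_0^1\|\mathrm e^{A(1-t)}D\omega^0(t)\|_1\,\mathrm dt\ge\int_0^1\sigma_{\min}(\mathrm e^{At}D)\,\mathrm dt>0. \tag{5.6}
$$

If $L$ is the Lipschitz constant of $\hat f$, then on $[t_j,t_{j+1})$
$$\|\hat f(\hat\xi^0,\pm\omega^k)-\hat f(\hat\xi^0,\omega^0)\|\le2L\|\hat\xi^0(t)-\hat\xi^0(t_j)\|.$$
The coefficients are bounded on $\hat K$, so the right side tends to zero in mean square, uniformly in $t$, as $\Delta\to0$. By Gronwall's inequality, $\hat\xi^{\pm k}(1)-\hat\xi^0(1)\to0$ in mean square. Since $\Theta$ is uniformly continuous on $\hat K$, (5.5) and the triangle inequality give
$$\mathbb E\|\xi^k(1)\|\le\sqrt{2c_0\varepsilon}+o(1).$$
Comparing with (5.6) proves the claim. ∎

*Proof of Theorem 5.3(3).* We draw a directed graph with trajectories of $\Sigma$ and lift it to $\mathbb R^{\hat n}$.

*Step 1: the graph.* By Heymann's lemma [13], there are a matrix $K$ and a vector $b$ such that $(A+DK,Db)$ is controllable. In the controller canonical coordinates of this pair, $[y;\dot y;\dots;y^{(n-1)}]$ is a trajectory of $\Sigma$ for every smooth scalar function $y$. We use finitely many compact arcs of such trajectories. After scaling all of them by a small factor, which we suppress, their inputs are admissible and their endpoints are reachable from $0$.

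Let $U\ge0$ be smooth and convex with zero set $[0,4]$. For $i=1,2$, *lane* $i$ is the periodic orbit of $\ddot y=-U'(y)$ with energy $i^2/2$. The lanes project to disjoint simple closed curves in the $(y,\dot y)$-plane.

Suppose $\hat n=2$, so that $n\ge3$. The *stations* are the states $(j,i):=[j;i;0;\dots;0]$ with $j\in[0;3]$ and $i\in\{1,2\}$. For each $i'\in\{1,2\}$, a *route* from $(j,i)$ to $(j+1\bmod4,\,i')$ is given by
$$\dot y=i+(i'-i)R(y-j),\qquad j\le y\le j+1 .$$
For $j=3$, the route continues along lane $i'$ until it reaches $(0,i')$.

For each $j$, the two routes that change lanes cross once in the $(y,\dot y)$-plane. Their values of $\ddot y$ have opposite signs there, so they are disjoint in $\mathbb R^n$. Hence routes meet only at stations and along common final arcs.

If $\hat n=1$, so that $n\ge2$, keep only the four stations and four routes on lane 1. In both cases, each station has routes to $\hat n$ distinct stations. No two stations are joined in both directions, and every route changes the parity of $j$.

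For a route $\gamma$ leaving $(j,i)$, let $M_\gamma$ be its arc on which $\dot y>0$ and $j+\frac13\le y\le j+\frac23$. This splits $\gamma$ into closed initial, middle, and final arcs. For a station $a$, let $S_a$ be the union of the initial arcs leaving $a$ and the final arcs entering $a$. These compact sets have three properties:

- the $S_a$ are pairwise disjoint;
- the $M_\gamma$ are pairwise disjoint;
- $M_\gamma$ meets $S_a$ only if $a$ is an endpoint of $\gamma$.

Choose $r>0$ so that their open $r$-neighborhoods have the same properties. Let $\tilde S_a,\tilde M_\gamma\subseteq\mathbb R^{\hat n}$ be the preimages of these neighborhoods under $\Theta$. We assume $2c_0\varepsilon<r^2$ and derive a contradiction.

*Step 2: lifting.* Start from a joint state with $V\le\varepsilon$, and apply a deterministic admissible input on $[0,T]$. Let $\tau$ be the first time at which $V=2\varepsilon$, or $T$ if there is none. Optional stopping gives $\mathbb E[\mathrm e^{\kappa\tau}(V(\tau)-\varepsilon)]\le0$, so $V(\tau)\le\varepsilon$ with positive probability. Since paths are continuous, some path in $\hat K$ has $V\le2\varepsilon$ throughout $[0,T]$ and $V(T)\le\varepsilon$. By (5.4), its image under $\Theta$ stays at distance less than $r$ from the concrete trajectory.

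Say that $\hat x\in\hat K$ *represents* a station $a$ if $V(a,\hat x,\theta)\le\varepsilon$ for some $\theta$. Lifting trajectories from $0$ shows that every station is represented. A *core* of $a$ is a connected component of $\tilde S_a$ that contains a representative of $a$. By (5.4) and the compactness of $\hat K$, the representatives lie in a compact subset of the open set $\tilde S_a$. So there are finitely many cores. Fix one representative in each core as its *base point*.

From each base point of $a$, lift each route $\gamma$ leaving $a$, and let $a'$ be the end of $\gamma$. The lift has a first piece in the starting core, a middle piece in $\tilde M_\gamma$, and a last piece in a core of $a'$. Extend the last piece, within its core, to the base point. Then replace every piece by a polygonal path with the same endpoints in the same open set. The union of all these paths is a finite graph $\mathcal H$ embedded in $\mathbb R^{\hat n}$, whose vertices are the endpoints and crossings of the segments.

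*Step 3: counting.* Color each vertex on a first or last piece by the station of its core. This is consistent, and a path over a route from $a$ to $a'$ then carries only the colors $a$ and $a'$.

Every uncolored vertex lies only on middle pieces, all over a single route. Repeatedly give an uncolored vertex the color of a colored neighbor. This preserves the property just stated. At the end, every vertex is joined to a base point by a path of one color.

Contract each maximal connected subgraph of one color, and discard loops and repeated edges. Let $k\ge1$ be the number of resulting vertices. A vertex of color $a$ contains a base point of $a$. For each route from $a$ to $a'$, the path starting at that base point shows that the vertex has a neighbor of color $a'$. No two stations are joined in both directions, so the contracted graph has at least $\hat nk$ edges.

For $\hat n=1$, this graph is a forest and has fewer than $k$ edges. For $\hat n=2$, it is simple, planar, and bipartite, so it has fewer than $2k$ edges by Euler's formula. Both cases are contradictory, and hence $\varepsilon\ge r^2/(2c_0)$. ∎

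*Proof of Theorem 5.3(4).* The idea is that, between jumps, $p$ coordinates cannot record both the input and the elapsed time.

Since $A$ is invertible and $p<n$, there is a state $x_*$, reachable at time $1$, with $Ax_*\notin\operatorname{im}D$. Put $E=[Ax_*\ \ D]$ and $\mu=\sigma_{\min}(E)>0$. Let $T_0\le1$ be a small constant, to be fixed below, and put $J=\lceil1+\hat\lambda\rceil$ and $T=T_0/J$.

For a unit vector $\mathbf z=[a;b]\in\mathbb R\times\mathbb R^p$, *experiment* $\mathbf z$ applies the constant input $b/(2+a)$ for time $(2+a)T$. In the absence of jumps, the final abstract state is continuous in $\mathbf z$ and in the initial state $\hat x$. By the Borsuk–Ulam theorem, there is a Borel map $\mathbf z(\hat x)$ such that the experiments $\pm\mathbf z(\hat x)$ have the same jump-free final state.

Steer $\Sigma$ to $x_*$ at time $1$, and then perform $J$ experiments in succession. Let $x_j,\hat x_j$ be the states after $j$ experiments. Experiment number $j$ is $s_j\mathbf z_j$, where $\mathbf z_j=[a_j;b_j]=\mathbf z(\hat x_{j-1})$ and the $s_j$ are independent fair signs, independent of the noise. For fixed signs, the input is admissible and the final time is a stopping time at most $4$. Averaging (5.5) over the signs gives
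$$\mathbb E\|x_J-\Theta(\hat x_J)\|^2\le5c_0\varepsilon. \tag{5.7}$$

Let $I_j$ be the indicator that no Poisson process fires during experiment $j$. Since $\hat\lambda T\le1$, we have $\mathbb EI_j\ge\mathrm e^{-3}$. Let $\mathcal G$ be generated by all the $\hat x_j$ and $I_j$.

Given the signs and the past, the law of $(\hat x_j,I_j)$ depends only on $(\hat x_{j-1},s_j)$. The likelihood of the signs therefore factorizes, and they remain independent given $\mathcal G$. If $I_j=1$, both signs lead to the same $\hat x_j$, with likelihoods $\exp(-\hat\lambda T(2\pm a_j))$. Their ratio lies in $[\mathrm e^{-2},\mathrm e^2]$. So in this case $\pi_j=\mathbb P(s_j=1\mid\mathcal G)$ satisfies $\pi_j(1-\pi_j)\ge1/10$.

Given $\mathcal G$, the vectors $\mathbf z_j$ are fixed, and $x_J$ is a function of the signs. For all signs, $x_j=x_*+O(T_0)$, and hence
$$x_j=x_{j-1}+2TAx_*+s_jTE\mathbf z_j+O(TT_0).$$
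Changing $s_j$ from $-1$ to $1$ thus changes $x_j$ by $2TE\mathbf z_j+O(TT_0)$. The later experiments multiply this difference by a matrix $I+O(T_0)$. Fix $T_0$ so small that the change in $x_J$ is always within $\mu T$ of $2TE\mathbf z_j$. The conditional means of $x_J$ for $s_j=\pm1$ then differ by at least $\mu T$.

The centered conditional means of $x_J$ given the individual signs are orthogonal projections of $x_J$, and they are mutually orthogonal. Since $\Theta(\hat x_J)$ is $\mathcal G$-measurable, Bessel's inequality gives
$$
\mathbb E\big[\|x_J-\Theta(\hat x_J)\|^2\,\big|\,\mathcal G\big]\ge\sum_j\pi_j(1-\pi_j)\mu^2T^2\ge\frac{\mu^2T^2}{10}\sum_jI_j .
$$
Together with (5.7), this yields $5c_0\varepsilon\ge\mu^2T_0^2/(10\,\mathrm e^3J)$. This completes the proofs of Theorems 5.3 and 5.2. ∎

**Remark 5.5.** Parts 1, 2, and 4 of Theorem 5.3 use $V$ only through the output bound (5.3). They therefore hold however that bound is certified. Part 3 uses the function $V$ itself and the compactness of $\hat K$. We make no claim about the least dimension when a feedback interface may alter the input of (5.1).

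## 6. Examples

### 6.1. Example 1

Let $L_n$ be the Laplacian of a path with $n\ge3$ vertices. Consider a chain of $n$ rooms that is heated and observed at one end:
$$A=-I_n-L_n,\qquad D=\mathsf e_1,\qquad C=\mathsf e_1^T .$$
The matrix $A$ is symmetric, negative definite, and tridiagonal with nonzero off-diagonal entries. So the system is controllable and observable.

By Theorem 5.2, arbitrarily precise abstractions need exactly $n$ states without noise, three states with Brownian noise, and one state with jumps. A scalar Poisson abstraction of mean-square precision $\varepsilon$ needs a total rate of order $1/\varepsilon$, and this rate suffices.

### 6.2. Example 2

Consider $N$ noisy copies of this chain,
$$
\mathrm d\xi_i=\big(A\xi_i+\mathsf e_1(\upsilon_i+\omega_i)\big)\mathrm dt+\varpi\mathsf e_1\,\mathrm dB^i_t,\qquad\zeta_{1i}=\zeta_{2i}=\mathsf e_1^T\xi_i .
$$
They are coupled by $\omega=-L\zeta_2$, where $L$ is the Laplacian of an undirected graph with weighted degrees at most $1/16$.

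Let $\bar\Sigma_i$ be the noise-free chain, with $v_i=\hat u_i+\hat w_i$ and interface $u_i=\hat u_i$. The function $V_i=\|x_i-y_i\|^2$ satisfies
$$\mathcal LV_i\le-2V_i+2(w_i-\hat w_i)\,\mathsf e_1^T(x_i-y_i)+\varpi^2 .$$
Assumption 3.2 holds with $\mathcal E$ the ball of radius $2$. For any $\kappa'\in(0,2)$, Theorem 3.3(a) gives scalar Poisson abstractions with the same supply rate and with $|\hat\zeta_{2i}|\le4$.

Couple these abstractions by $\hat\omega=-L\hat\zeta_2$. Then $|\hat\omega_i|\le1/2$, so all external inputs with $|\hat\upsilon_i|\le1/2$ are admissible. The supply rates add up to $-2(\zeta_2-\hat\zeta_2)^TL(\zeta_2-\hat\zeta_2)\le0$. Therefore
$$
\frac1N\,\mathbb E\|\zeta_1(t)-\hat\zeta_1(t)\|^2\le\frac{\mathrm e^{-\kappa't}}N\sum_i\hat V_i(0)+\frac{\varpi^2+\varepsilon}{\kappa'} .
$$
The asymptotic bound is arbitrarily close to $\varpi^2/2$, which is the bound that the functions $V_i$ give for the $nN$-dimensional noise-free network. The new abstraction has dimension $N$, and the jump rate of each subsystem does not depend on $N$.

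## References

[1] A. U. Awan and M. Zamani, "From dissipativity theory to compositional abstractions of interconnected stochastic hybrid systems," arXiv:1805.08815, 2018.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[3] M. Zamani, M. Rungger, and P. Mohajerin Esfahani, "Approximations of stochastic hybrid systems: A compositional approach," *IEEE Transactions on Automatic Control*, vol. 62, no. 6, pp. 2838–2853, 2017.

[4] M. Zamani and M. Arcak, "Compositional abstraction for networks of control systems: A dissipativity approach," arXiv:1608.01590, 2016.

[5] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, and A. Saoud, "Compositional approximately bisimilar abstractions of stochastic interconnected systems," arXiv:2610.34895, 2026.

[6] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

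[7] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *International Journal of Control*, vol. 39, no. 6, pp. 1115–1193, 1984.

[8] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, pp. 469–478, 1989.

[9] D. Krieg, E. Novak, and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv:2412.06468.

[10] M. Camar-Eddine and P. Seppecher, "Closure of the set of diffusion functionals with respect to the Mosco-convergence," *Mathematical Models and Methods in Applied Sciences*, vol. 12, no. 8, pp. 1153–1176, 2002.

[11] R. V. Book and A. K. Chandra, "Inherently nonplanar automata," *Acta Informatica*, vol. 6, pp. 89–94, 1976.

[12] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[13] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Transactions on Automatic Control*, vol. 13, no. 6, pp. 748–749, 1968.
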